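\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{bm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Exact thermodynamic cost of classification tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stochastic device can receive its input through switches that change transition rates by at most a factor $R$ and leave energies and forces untouched.
We determine the least entropy production with which any such Markov jump device solves a given binary classification task.
For every task and output margin $\gamma$, the answer is exact to leading order in large $R$.
Although the devices are classical, the task enters only through its general adversary bound $L$, which equals its quantum query complexity up to a constant factor.
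Storing the label in the final state costs $4(1-\sqrt{1-\gamma^2})L/\sqrt R$.
For time-integrated state and net-current observables with a fixed cap on the variance, the least product of this cap and the entropy production is $8\gamma^2L^2/R$.
The lower bounds cover arbitrary network sizes, forces, and protocols, and explicit devices attain them.
As a consequence, we identify exactly which tasks a programmable device can realize within a small dissipation budget.
\end{abstract}

\maketitle

\textit{Introduction---}Many physical computers read a signal without drawing energy from it.
A gate voltage opens a conduction channel~\cite{freitas2021}, and an enzyme accelerates a reaction in both directions~\cite{pandi2019}.
With perfect switches of this kind, slow operation makes the dissipation of any computation arbitrarily small~\cite{bennett1982}.
Real switches have a finite on/off ratio $R$.
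Fast operation then dissipates in the open channels, and slow operation dissipates in the leaking ones.
In adiabatic electronics, balancing the two losses gives a cost per gate that scales as $R^{-1/2}$~\cite{frank2003}.
What is the cost of a whole task, when the device may be any stochastic network?

Stochastic thermodynamics makes this question precise~\cite{seifert2012}.
It has been used to assign costs to Boolean circuits and maps~\cite{wolpert2020,condon2026,yousef2026} and to bound the errors of Markov classifiers and computers~\cite{hasegawa2026,chen2026}.
The way inputs couple to rates is also known to restrict the functions that a network can express~\cite{floyd2025}.

Closest to our work, Aslyamov and Esposito~\cite{aslyamov2026} applied fluctuation-response inequalities~\cite{ptaszynski2024,kwon2025,dfrr2026} to classifiers tuned through their barriers.
They showed that changing a label requires a minimum product of output variance and entropy production, and they bounded the number $N_{\rm tasks}$ of attainable tasks.
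These conditions are necessary but not sufficient, and they treat all labelings alike.
They do not say which tasks are expensive, or what the best device achieves.

In this Letter, we find the minimum dissipation of every binary task, including its numerical prefactor, in the limit of large $R$.
It is set by the general adversary bound~\cite{ambainis2002,hoyer2007}, a semidefinite program that characterizes how many input queries a \emph{quantum} computer needs~\cite{reichardt2009,reichardt2011}.
The connection comes from a relation that expresses the overlap between two runs of a device through vectors whose norms are controlled by entropy production and variance.
We also give bounds at finite $R$ and determine the largest possible $N_{\rm tasks}$.

\textit{Classifier with kinetic inputs---}The \textit{inputs} are bit strings $x$ from an arbitrary set $X\subseteq\{0,1\}^d$.
A \textit{task} is a labeling $f:X\to\{-1,+1\}$, with classes $X_\pm\equiv f^{-1}(\pm1)$.
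A \textit{device} is a Markov jump process on a finite graph, run for a time $T$, with rates
\begin{align}
 W_{\pm e}(t;x)=\exp[-B_e(t;x)\pm S_e(t)/2]
 \label{eq:rates}
\end{align}
along the two directions of each channel $e$.
Each barrier $B_e$ depends on the input through at most one bit $x_{i(e)}$, and flipping this bit changes $B_e$ by at most $\ln R$.
Some locality of this kind is needed, since otherwise a single barrier could evaluate $f$ by itself.
One bit may act on many channels.
The graph, the preparation $\bm p(0)$, the time $T$, and the thermodynamic terms $S_e$ are arbitrary but independent of $x$.
Detailed balance is not assumed.

As in Ref.~\cite{aslyamov2026}, we measure a state or net-current observable,
\begin{align}
 \mathcal Q=g(n_T)+\int_0^To_{n_t}\,\dd t+\sum_e\int_0^Tv_e\,\dd k_e\,.
 \label{eq:observable}
\end{align}
Here $n_t$ is the state, $\dd k_e$ counts jumps, $v_{-e}=-v_e$, and the weights do not depend on $x$.
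The functions $B_e$, $S_e$, $o_n$, and $v_e$ are bounded and piecewise continuous in time.
The device \textit{solves} $f$ at margin $\gamma>0$ if the mean output $q_x\equiv\E_x[\mathcal Q]$ satisfies
\begin{align}
 f(x)\,q_x\ge\gamma\qquad\text{for every }x\in X\,.
 \label{eq:margin}
\end{align}
With $j_e$ the directed probability flux and $k_B=1$, its cost is the largest entropy production over the inputs,
\begin{align}
 \Sigma_{\max}\equiv\max_{x\in X}\Sigma_x\,,\quad
 \Sigma_x\equiv\int_0^T\!\dd t\sum_{e>0}(j_e-j_{-e})\ln\frac{j_e}{j_{-e}}\,.
 \label{eq:entropy}
\end{align}

We consider two readouts.
For the \textit{final-state readout}, $\mathcal Q=g(n_T)\in\{-1,+1\}$ and $\gamma<1$, so a single run errs with probability at most $(1-\gamma)/2$.
For the \textit{integrated readout}, $\mathcal Q$ is any observable~\eqref{eq:observable} with $\Var_x\mathcal Q\le V$ for all $x$, where $V>0$ is fixed.
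We denote by $\Sigma_{\rm fin}$ and $\Sigma_{\rm int}$ the corresponding infima of $\Sigma_{\max}$ over all devices that solve $f$.

\textit{Main results---}The general adversary bound of a nonconstant task is~\cite{hoyer2007}
\begin{align}
 L=\Adv(f)\equiv\max\big\{\|\Gamma\|:\ \|\Gamma_i\|\le1\text{ for }i=1,\dots,d\big\}.
 \label{eq:adv}
\end{align}
Here $\Gamma$ is a real matrix with rows in $X_+$ and columns in $X_-$, the matrix $\Gamma_i$ retains only its entries with $x_i\ne y_i$, and $\|\cdot\|$ is the operator norm.
Constant tasks have $\Adv(f)=0$.
The bounded-error quantum query complexity of $f$ equals $L$ up to universal constant factors~\cite[Theorem~1.3]{reichardt2011}.

Our first main result is the cost of the final-state readout.
For every nonconstant task and every $0<\gamma<1$,
\begin{align}
 \lim_{R\to\infty}\sqrt R\,\Sigma_{\rm fin}=4H_\gamma L\,,\qquad
 H_\gamma\equiv1-\sqrt{1-\gamma^2}\,.
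 \label{eq:law-fin}
\end{align}
The second main result determines the product of variance and dissipation.
For every nonconstant task and all $\gamma,V>0$,
\begin{align}
 \lim_{R\to\infty}R\,V\,\Sigma_{\rm int}=8\gamma^2L^2\,.
 \label{eq:law-int}
\end{align}
Driven devices with detailed balance attain \cref{eq:law-fin}.
Devices with time-independent rates attain \cref{eq:law-int}.

These limits are taken at a fixed task.
The first law persists, up to a constant factor, when the task grows with $R$:
\begin{align}
 \frac{2H_\gamma L}{\sqrt R+2L}\le\Sigma_{\rm fin}\le\frac{(4H_\gamma+\varepsilon)L}{\sqrt R}\,.
 \label{eq:uniform}
\end{align}
The lower bound holds for all $R>1$.
The upper bound holds for any $\varepsilon>0$ once $\sqrt R>G_0L$, where $G_0$ depends only on $\gamma$ and $\varepsilon$.
Thus, at any fixed positive budget below $H_\gamma$, an on/off ratio of order $L^2$ is necessary and sufficient.
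If $L_+$ denotes the maximum in \cref{eq:adv} over matrices with nonnegative entries, we also have, for all $R>1$,
\begin{align}
 \Sigma_{\rm fin}\ge\frac{4H_\gamma L_+}{(R^{1/4}-R^{-1/4})^2}\,.
 \label{eq:positive}
\end{align}
For one bit, small $\gamma$, and $R\to1$, the right side becomes $8\gamma^2/\ln^2R$.
This is the threshold of Ref.~\cite{aslyamov2026} at unit variance and control radius $\frac12\ln R$.

Finally, we count tasks.
Let the device have control parameters $\bm\theta$, with each setting giving rates of the form~\eqref{eq:rates}.
Fix $X$ and a number $L_*>0$ that is not the adversary bound of any task on $X$.
Call a task attainable if some setting solves it with $\Sigma_{\max}\le4H_\gamma L_*/\sqrt R$ for the final-state readout, or with $\Sigma_{\max}\le8\gamma^2L_*^2/(VR)$ for the integrated readout.
For either readout and all sufficiently large $R$,
\begin{align}
 \max_{\rm devices}N_{\rm tasks}=\#\{f:\Adv(f)<L_*\}\,.
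 \label{eq:count}
\end{align}
A single device realizes all these tasks by kinetic control alone, if the number and range of controls are unrestricted.

To prove the lower bounds, we first recall how $\Gamma$ constrains families of vectors, and then extract such vectors from the dynamics.
The constructions follow afterwards.

\textit{Algebraic arguments---}This step is the adversary method of Refs.~\cite{ambainis2002,hoyer2007}.
Take an optimal $\Gamma$ and real unit vectors with $\bm\alpha^\intercal\Gamma\bm\beta=L$.
For any array $A_{xy}$ on $X_+\times X_-$, define
\begin{align}
 [A_{xy}]_\Gamma\equiv\sum_{x,y}\alpha_x\Gamma_{xy}\beta_yA_{xy}\,,\qquad[1]_\Gamma=L\,.
 \label{eq:bracket}
\end{align}
Vectors $\psi^x$ and $u_i^x$ in arbitrary Hilbert spaces satisfy
\begin{subequations}
\begin{align}
 \big|[\langle\psi^x,\psi^y\rangle]_\Gamma\big|^2
 &\le L^2\sum_x\alpha_x^2\|\psi^x\|^2\sum_y\beta_y^2\|\psi^y\|^2,
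 \label{eq:gram}\\
 \Big|\Big[\sum_{i:x_i\ne y_i}\langle u_i^x,u_i^y\rangle\Big]_\Gamma\Big|
 &\le\max_{x\in X}\sum_i\|u_i^x\|^2\,.
 \label{eq:filtered}
\end{align}
\end{subequations}
Indeed, the bracket in \cref{eq:gram} is a matrix element of $\Gamma\otimes\bm1$ between $(\alpha_x\psi^x)_x$ and $(\beta_y\psi^y)_y$.
The same observation for each $\Gamma_i$, followed by the Cauchy--Schwarz inequality in $i$, gives \cref{eq:filtered}.

\textit{Stochastic thermodynamics of overlaps---}Let $p_n^x$ be the final distribution at input $x$, and let $m_n^x\equiv\E_x[\mathcal Q\mid n_T=n]$.
We combine them into an amplitude and a phase,
\begin{align}
 \Psi_n^x\equiv\sqrt{p_n^x}\,\exp\big(\mi\omega\ln p_n^x+\mi\lambda m_n^x\big)\,.
 \label{eq:amplitude}
\end{align}
Here $\lambda$ is real, and $\omega$ is a centered Gaussian variable of variance $\sigma^2>0$.
With $\ell_n\equiv\ln(p_n^x/p_n^y)$, the overlap of two runs is
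\begin{align}
 K_{xy}(\lambda)&\equiv\E_\omega\sum_n\overline{\Psi_n^x}\Psi_n^y
 =\sum_nk_n\me^{-\mi\lambda(m_n^x-m_n^y)}\,,\nonumber\\
 k_n&\equiv\sqrt{p_n^xp_n^y}\,\me^{-\sigma^2\ell_n^2/2}\,.
 \label{eq:overlap}
\end{align}
At $\sigma=\lambda=0$ this would be the Bhattacharyya coefficient.
The random phase suppresses states with extreme likelihood ratios, whose contribution is not controlled by dissipation.

For every device and observable, End Matter~\ref{em:overlap} constructs vectors $u_i^x$ such that
\begin{subequations}
\label{eq:key}
\begin{align}
 1-K_{xy}(\lambda)&=\sum_{i:x_i\ne y_i}\langle u_i^x,u_i^y\rangle+E_{xy}\,,\\
 \sum_i\|u_i^x\|^2&\le\sqrt R\,\mathcal B\,,\qquad|E_{xy}|\le C_\sigma\mathcal B\,,\\
 \mathcal B&\equiv\Big(\frac14+\sigma^2\Big)\Sigma_{\max}+\frac{\lambda^2}2\max_x\Var_x\mathcal Q\,,
\end{align}
\end{subequations}
where $C_\sigma$ depends only on $\sigma$.
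Only channels on which the two inputs disagree are enhanced by $\sqrt R$.
Their contribution has exactly the form required by \cref{eq:filtered}.

For the final-state readout, set $\lambda=0$.
Let $P_\pm\ge(1+\gamma)/2$ be the success probabilities on $X_\pm$, averaged with weights $\alpha_x^2$ and $\beta_y^2$.
Applying \cref{eq:gram} separately to the states with $g=+1$ and $g=-1$ gives
\begin{align}
 \frac{|[K_{xy}]_\Gamma|}L&\le\sqrt{P_+(1-P_-)}+\sqrt{P_-(1-P_+)}\nonumber\\
 &\le\sqrt{1-\gamma^2}\,.
 \label{eq:output}
\end{align}
For the last step, write $P_\pm=\cos^2\vartheta_\pm$ with $0\le2\vartheta_\pm\le\arccos\gamma$, so that the middle expression is $\sin(\vartheta_++\vartheta_-)$.
Taking the bracket of \cref{eq:key} now yields
\begin{align}
 H_\gamma L\le\big(\sqrt R+C_\sigma C_f\big)\Big(\frac14+\sigma^2\Big)\Sigma_{\max}\,,
\end{align}
where $C_f\equiv\sum_{x,y}|\alpha_x\Gamma_{xy}\beta_y|$ does not depend on the device.
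Sending $R\to\infty$ and then $\sigma\to0$ proves the lower bound in \cref{eq:law-fin}.

With an integrated readout, the final distributions can be nearly equal, and the label is carried by the phase of $K_{xy}$.
End Matter~\ref{em:integrated} obtains the lower bound in \cref{eq:law-int} from the imaginary part of \cref{eq:key}.
End Matter~\ref{em:finite} proves the lower bounds at finite $R$.

\textit{Optimal devices---}The constructions use an auxiliary resistor network with two terminals.
Each of its links is a switch: the conductance depends on one bit and takes two positive values with ratio $R$.
For any $0<\mathcal G<\sqrt R/L$, End Matter~\ref{em:network} gives a finite connected network whose effective conductance satisfies
\begin{align}
 G_f(x)\ge\mathcal G\ \text{ on }X_+\,,\qquad G_f(x)\le1/\mathcal G\ \text{ on }X_-\,.
 \label{eq:network}
\end{align}
The network thus behaves as a single switch operated by $f(x)$.
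It is a lattice version of the canonical span program~\cite{karchmer1993,reichardt2009}.
The relation between switching networks and span programs was developed in Refs.~\cite{belovs2012,jarret2018,cornelissen2025}.

It remains to read this effective switch at the least cost (End Matter~\ref{em:devices}).
For the final-state readout, we join a chain of states by copies of the network and tilt the energies.
On $X_+$ the probability follows the tilt, and on $X_-$ it stays nearly frozen.
Sparsely occupied intermediate states divide the force into small steps, which brings the cost down to the upper bound in \cref{eq:uniform}.
This completes the proof of \cref{eq:law-fin}.

For the integrated readout, we take the two-state switch of Ref.~\cite{aslyamov2026} and replace its two channels by the networks for $f$ and $-f$.
Weak driving and a long measurement of the occupation difference give
\begin{align}
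 V\Sigma_{\rm int}\le\frac{8\gamma^2L^2}R\Big(\frac{R+L^2}{R-L^2}\Big)^2\qquad\text{for }R>L^2\,,
 \label{eq:upper-int}
\end{align}
which completes the proof of \cref{eq:law-int}.

There are finitely many tasks on $X$, so for large $R$ the two laws exclude all those with $\Adv(f)>L_*$.
To realize the others, choose $L'<L_*$ above all their adversary bounds.
Connect their networks in parallel, using a single fixed link for each constant task, and let $\theta_f$ raise all barriers in the network of $f$.
The total conductance is $\sum_f\me^{-\theta_f}G_f(x)$.
With one control at zero and the others large, it satisfies \cref{eq:network} for the selected task with $\mathcal G=\sqrt R/L'$.
Both constructions use only this property, so the same energies, forces, and observable serve all these tasks.
This proves \cref{eq:count}.

\textit{Application: cheap and expensive tasks---}Copying or inverting one bit has $L=1$, which sets the unit of cost.
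Consider next a sensor that reports whether any of $d$ signals is present.
A parallel connection of $d$ switches has conductance $d$ when all are off and at least $R$ otherwise.
After rescaling, it satisfies \cref{eq:network} with $\mathcal G=\sqrt{R/d}$.
This task has $L=\sqrt d$, so no other architecture does better at large $R$.
Storing its answer costs $\sqrt d$ units, whereas copying every bit separately costs $d$.

Known adversary bounds~\cite{hoyer2007,reichardt2009} now become thermodynamic statements.
An AND--OR formula that uses each of $d$ bits once costs $\sqrt d$ units, regardless of its shape.
The parity of $d$ bits costs $d$ units.
In these examples $L_+=L$, so \cref{eq:positive} bounds the cost by the same $L$ at every on/off ratio.

The saving over reading individual bits can be unbounded.
The Forrelation task needs one quantum query, while a randomized algorithm must read at least of order $\sqrt d/\log d$ bits~\cite{aaronson2018}.
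By \cref{eq:uniform}, a classical device solves it with an on/off ratio and a dissipation that are both independent of $d$.
This is compatible with the quantum energy advantage of Ref.~\cite{meier2023}, where each classical query writes a record that must later be erased.
A kinetic input leaves no such record.
No gain in speed is implied, since our devices can be exponentially large and very slow.

\textit{Conclusions---}For devices that receive their inputs through good switches, we have determined the least dissipation of every binary task.
One semidefinite program fixes the cost of both readouts and the set of tasks available within a budget.
Quantum query complexity thereby acquires a meaning in classical stochastic thermodynamics.
The costs refer to the jump process during one run, and exclude the apparatus that prepares, drives, and records it.
We have not determined the cost for $R\ll L^2$, where \cref{eq:positive} still applies, or under limits on size and duration.

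\clearpage
\section*{End Matter}
\appendix
\setcounter{secnumdepth}{2}

\section{Overlap relation from the master equation}
\label{em:overlap}

\textit{Evolution of the overlap---}Write $W_{\pm e}=c_ew_{\pm e}$, where only $c_e\equiv\me^{-B_e}$ depends on the input.
We remove the components of the graph that carry no initial probability, so that $p_n(t)>0$ for $t>0$.
Let $\mathcal Q_t$ be the part of $\mathcal Q$ accumulated up to time $t$, and define
\begin{align}
 z_n\equiv(p_n,M_n)\,,\qquad M_n\equiv\E[\mathcal Q_t\bm1_{\{n_t=n\}}]\,.
\end{align}
Adding a constant $v$ to $\mathcal Q_t$ acts as the shear $\mathcal T_v(p,M)\equiv(p,M+vp)$.
The weight $o_n$ generates such a shear of $z_n$, and $g(n)$ applies one at time $T$.
For a channel $e$ from $n$ to $n'$, introduce the segment
\begin{align}
 z(s)\equiv(1-s)\,w_e\mathcal T_{v_e}z_n+s\,w_{-e}z_{n'}\,,\quad0\le s\le1\,.
\end{align}
A prime on a function will denote $\partial_s$.
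Because $v_{-e}=-v_e$, this channel contributes $c_e\mathcal T_{-v_e}z'$ to $\dot z_n$ and $-c_ez'$ to $\dot z_{n'}$.

Set $\Psi(p,M)\equiv p^{1/2+\mi\omega}\me^{\mi\lambda M/p}$ and
\begin{align}
 \Phi(z^x,z^y)\equiv\E_\omega\,\overline{\Psi(z^x)}\Psi(z^y)\,.
\end{align}
The sum $\sum_n\Phi(z_n^x,z_n^y)$ equals $K_{xy}$ at the end of the run.
It tends to one as $t\to0$, since the preparations coincide and $|\Phi|\le\sqrt{p^xp^y}$.

The function $\Phi$ is invariant under a common shear of its arguments, so $o$ and $g$ do not change this sum.
It is also homogeneous of degree one under a common rescaling.
Its derivatives at $n$ and $n'$ can therefore be evaluated at $z(0)$ and $z(1)$.
With $\Psi_x(s)\equiv\Psi(z^x(s))$, the channel changes the sum at the rate $F(0)-F(1)$, where
\begin{align}
 F(s)\equiv\E_\omega\big[c_e^x\overline{\Psi_x'}\Psi_y+c_e^y\overline{\Psi_x}\Psi_y'\big]\,.
\end{align}
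Abbreviating $\int\equiv\int_0^T\dd t\sum_{e>0}\int_0^1\dd s$, we obtain the exact identity
\begin{align}
 1-K_{xy}=\int\E_\omega\big[&(c^x+c^y)\overline{\Psi_x'}\Psi_y'\nonumber\\
 &+c^x\overline{\Psi_x''}\Psi_y+c^y\overline{\Psi_x}\Psi_y''\big]\,.
 \label{em:eq:identity}
\end{align}

\textit{Entropy production and variance---}Along the segment, define
\begin{align}
 U\equiv\sqrt{cp}\,(\ln p)'\,,\qquad Z\equiv\sqrt{cp}\,(M/p)'\,.
\end{align}
At each input, these quantities satisfy
\begin{align}
 \int U^2=\Sigma\,,\qquad
 2\int Z^2=\E\Var(\mathcal Q\mid n_T)\le\Var\mathcal Q\,.
 \label{em:eq:norms}
\end{align}
The first identity holds because $cp(s)$ runs linearly from $j_e$ to $j_{-e}$.
For the second, append $M_n^{(2)}\equiv\E[\mathcal Q_t^2\bm1_{\{n_t=n\}}]$ to $z_n$, with shear $M^{(2)}\mapsto M^{(2)}+2vM+v^2p$.
The function $\Xi\equiv M^{(2)}-M^2/p$ is shear invariant and homogeneous of degree one.
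The preceding calculation then shows that $\sum_n\Xi(z_n)$ changes by $-\int c\,\Xi''=2\int Z^2$.
This sum starts at zero and ends at $\E\Var(\mathcal Q\mid n_T)$.

\textit{Main term and remainder---}Since $p$ and $M$ are linear in $s$, direct differentiation gives
\begin{subequations}
\begin{align}
 \sqrt c\,\Psi'&=\frac\Psi{\sqrt p}\Big[\frac U2+\mi(\omega U+\lambda Z)\Big]\,,
 \label{em:eq:first}\\
 c\,\Psi''&=-\frac\Psi p\Big[\Big(\frac14+\omega^2\Big)U^2+(\mi+2\omega)\lambda UZ+\lambda^2Z^2\Big].
 \label{em:eq:second}
\end{align}
\end{subequations}
\Cref{em:eq:first,em:eq:norms} imply $\int\E_\omega\,c|\Psi'|^2\le\mathcal B$.
If $r_e(t)\in[1/R,R]$ is the ratio of the two values of $c_e(t)$, then
\begin{align}
 c_e^x+c_e^y&=\sqrt{c_e^xc_e^y}\,\big(2+\rho_e\bm1_{\{x_{i(e)}\ne y_{i(e)}\}}\big)\,,\nonumber\\
 \rho_e&\equiv(r_e^{1/4}-r_e^{-1/4})^2\le\sqrt R\,.
 \label{em:eq:split}
\end{align}
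We define $u_i^x$ as the function $\sqrt{\rho c^x}\,\Psi_x'$ of $(t,e,s,\omega)$, restricted to the channels with $i(e)=i$.
With the inner product given by $\int\E_\omega$, these vectors give the main term of \cref{eq:key} and obey its norm bound.

The remainder $E_{xy}$ has three parts.
The constant $2$ in \cref{em:eq:split} contributes at most $2\mathcal B$ by the Cauchy--Schwarz inequality.
Next, let $\ell\equiv\ln[p^x(s)/p^y(s)]$.
By \cref{em:eq:second}, the term $\E_\omega\,c^y\overline{\Psi_x}\Psi_y''$ is a quadratic form in $U_y$ and $\lambda Z_y$.
Up to a phase, its coefficients are fixed linear combinations of
\begin{align}
 \me^{\ell/2}\,\E_\omega\big[\omega^k\me^{-\mi\omega\ell}\big]\,,\qquad k=0,1,2\,.
\end{align}
Each of these is a polynomial in $\ell$ times $\me^{\ell/2-\sigma^2\ell^2/2}$, and hence is bounded uniformly in $\ell$.
The term with $\Psi_x''$ is symmetric.
\Cref{em:eq:norms} now gives $|E_{xy}|\le C_\sigma\mathcal B$, which proves \cref{eq:key}.
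The same estimates show that \cref{em:eq:identity} converges absolutely at $t=0$.

\section{Lower bound for the integrated readout}
\label{em:integrated}

Consider devices that solve $f$ along a sequence $R\to\infty$ with $R\Sigma_{\max}\to\mathcal S<\infty$.
We must show that $\mathcal S\ge8\gamma^2L^2/V$.
Fix $\sigma>0$ and $\mu\equiv2\gamma L/V$.
Uniformly for $0\le\lambda\le\mu/\sqrt R$, we have $\mathcal B=O(1/R)$, and \cref{eq:key} gives
\begin{align}
 |1-K_{xy}(\lambda)|=O(R^{-1/2})\,.
 \label{em:eq:close}
\end{align}

\textit{Phase of the overlap---}Let $\delta_n^x\equiv m_n^x-q_x$, so that $\sum_np_n^x\delta_n^x=0$ and $\sum_np_n^x(\delta_n^x)^2\le V$.
Since $k_n^2\le p_n^xp_n^y$,
\begin{align}
 \Big|\sum_nk_n\delta_n^x\Big|^2\le V\sum_n\frac{(k_n-p_n^x)^2}{p_n^x}\le2V[1-K_{xy}(0)]\,,
\end{align}
which tends to zero.
The same holds for $\delta_n^y$.
Moreover, $k_n\le\me^{1/(8\sigma^2)}\min\{p_n^x,p_n^y\}$, so $\sum_nk_n(\delta_n^x-\delta_n^y)^2$ stays bounded.
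Using $|\me^{-\mi a}-1+\mi a|\le a^2/2$ in \cref{eq:overlap}, we find
\begin{align}
 K_{xy}(\lambda)=\me^{-\mi\lambda(q_x-q_y)}\big[K_{xy}(0)+o(R^{-1/2})\big]\,,
 \label{em:eq:phase}
\end{align}
again uniformly in $\lambda$.
By \cref{em:eq:close}, the phase factor stays within $O(R^{-1/2})$ of one throughout the interval of $\lambda$.
This forces $q_x-q_y=O(1)$.

Now set $\lambda=\mu/\sqrt R$.
Because $K_{xy}(0)$ is real and tends to one, the imaginary parts of \cref{eq:key,em:eq:phase} give
\begin{align}
 \lambda(q_x-q_y)=\operatorname{Im}\sum_{i:x_i\ne y_i}\langle u_i^x,u_i^y\rangle+o(R^{-1/2})\,.
 \label{em:eq:imaginary}
\end{align}

\textit{Use of the margin---}For $x\in X_+$ and $y\in X_-$, multiply \cref{em:eq:imaginary} by
\begin{align}
 \frac1{q_x-q_y}=\int_0^\infty\me^{-a|q_x|}\me^{-a|q_y|}\,\dd a\le\frac1{2\gamma}
\end{align}
and take the bracket~\eqref{eq:bracket}.
For each $a$, \cref{eq:filtered} applied to the vectors $\me^{-a|q_x|}u_i^x$ gives the bound $\me^{-2a\gamma}\sqrt R\,\mathcal B$.
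Integration over $a$ yields $2\gamma\lambda L\le\sqrt R\,\mathcal B+o(R^{-1/2})$, and therefore
\begin{align}
 2\gamma\mu L\le\Big(\frac14+\sigma^2\Big)\mathcal S+\frac{\mu^2V}2\,.
\end{align}
Inserting $\mu$ and sending $\sigma\to0$ gives $\mathcal S\ge8\gamma^2L^2/V$.

\section{Lower bounds at finite on/off ratio}
\label{em:finite}

\textit{Nonnegative matrices---}Set $\omega=\lambda=0$ in \cref{em:eq:identity}.
The integrand of $E_{xy}$ becomes
\begin{align}
 -\tfrac14\big(\me^{-\ell/4}U_x-\me^{\ell/4}U_y\big)^2\le0\,.
\end{align}
A nonnegative $\Gamma$ has nonnegative leading singular vectors, so $[E_{xy}]_\Gamma\le0$.
\Cref{eq:filtered,eq:output} then give $H_\gamma L_+\le\frac14\Sigma_{\max}\sup_{e,t}\rho_e$, which implies \cref{eq:positive}.

\textit{General matrices---}Here we use the symmetrized generator familiar from fluctuation theorems~\cite{lebowitz1999}.
For a channel from $n$ to $n'$, let $\bm d_e$ have entries $\sqrt{w_e}$ at $n$, $-\sqrt{w_{-e}}$ at $n'$, and zero elsewhere.
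Solve
\begin{align}
 \partial_t\bm\phi=-\sum_{e>0}c_e\bm d_e(\bm d_e\cdot\bm\phi)\,,\qquad\phi_n(0)=\sqrt{p_n(0)}\,.
 \label{em:eq:symmetric}
\end{align}
Let $\mathcal P$ be the probability of a trajectory.
Let $\tilde{\mathcal P}$ be the probability of its reverse under the reversed protocol, started from $\bm p(T)$.
Their relative entropy is $\Sigma$~\cite{seifert2012}.

\Cref{em:eq:symmetric} has the original escape rates and the jump weights $\sqrt{W_eW_{-e}}$.
Hence the integral of $(\mathcal P\tilde{\mathcal P})^{1/2}$ over trajectories ending in $n$ equals $\sqrt{p_n(T)}\,\phi_n(T)$.
Both measures give these trajectories the mass $p_n(T)$, so the Cauchy--Schwarz inequality bounds $\phi_n(T)$.
Jensen's inequality gives $\sum_n\sqrt{p_n(T)}\,\phi_n(T)\ge\me^{-\Sigma/2}$.
Thus
\begin{align}
 0\le\phi_n(T)\le\sqrt{p_n(T)}\,,\qquad\|\bm\phi(T)\|^2\ge\me^{-\Sigma}\,.
 \label{em:eq:survival}
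\end{align}

Define $\chi_e^x(t)\equiv\sqrt{2c_e^x}\,\bm d_e\cdot\bm\phi^x$, with the inner product given by $\int_0^T\dd t\sum_{e>0}$.
Let $\chi_i^x$ be its restriction to the channels with $i(e)=i$.
\Cref{em:eq:symmetric,em:eq:split} imply
\begin{align}
 1=\bm\phi^x(T)\cdot\bm\phi^y(T)+\langle\chi^x,\chi^y\rangle
 +\frac12\sum_{i:x_i\ne y_i}\langle\chi_i^x,\rho\chi_i^y\rangle\,.
\end{align}
Setting $y=x$ shows that $\|\chi^x\|^2\le1-\me^{-\Sigma_x}\le\Sigma_{\max}$.
We now take the bracket.
By \cref{em:eq:survival}, the first term obeys the bound~\eqref{eq:output}.
\Cref{eq:gram,eq:filtered} bound the other two, giving
\begin{align}
 L\le L\sqrt{1-\gamma^2}+L\Sigma_{\max}+\tfrac12\sqrt R\,\Sigma_{\max}\,.
\end{align}
This is the lower bound in \cref{eq:uniform}.

\section{The auxiliary switching network}
\label{em:network}

\textit{Construction---}We use the dual of \cref{eq:adv}~\cite[Theorem~6.2]{reichardt2009}, restated in Ref.~\cite[Lemma~2.1]{reichardt2011}.
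It provides finite-dimensional vectors $\nu_{xi}$ with
\begin{align}
 \sum_i\|\nu_{xi}\|^2\le L\,,\qquad\sum_{i:x_i\ne y_i}\langle\nu_{xi},\nu_{yi}\rangle=1\,,
\end{align}
for all $x\in X$ and all $(x,y)\in X_+\times X_-$, respectively.
Separating real and imaginary parts, we may take them real.

Introduce link types $j=(i,\xi,k)$, where $\xi\in\{0,1\}$ and $k$ labels a vector component.
A link of type $j$ is on when bit $i$ equals $\xi$.
For $x\in X_+$ and $y\in X_-$, put
\begin{align}
 a_j^x\equiv(\nu_{xi})_k\bm1_{\{x_i=\xi\}}\,,\qquad b_j^y\equiv(\nu_{yi})_k\bm1_{\{y_i\ne\xi\}}\,.
\end{align}
Then $\bm a^x\cdot\bm b^y=1$, and both vectors have squared norm at most $L$.
The vector $\bm a^x$ is supported on types that are on at $x$, and $\bm b^y$ on types that are off at $y$.
Let $C\equiv\max_y\|\bm b^y\|_1+2\max_x\|\bm a^x\|_1$.

For a large integer $w$, consider lattice sites $\bm r\in w^{-2}\mathbb Z^{X_-}$, with one coordinate $r_y$ for each $y\in X_-$.
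Single out one coordinate and call it the height $r_*$.
Keep the sites in the tube
\begin{align}
 -2w\le r_*\le w^2+2w\,,\qquad\max_y|r_y-r_*|\le w+2C\,.
\end{align}
There are $\mathcal Nw^2[1+o(1)]$ of them as $w\to\infty$, where $\mathcal N\equiv w^2(2w^3)^{|X_-|-1}$.
Let $\bm\zeta_j$ be the lattice vector obtained by rounding each entry of $(b_j^y)_y$ toward zero.
Whenever $\bm r$ and $\bm r+\bm\zeta_j$ both lie in the tube, join them by a link of type $j$.
Its conductance is $\kappa_0\equiv w^2/(\mathcal N\sqrt R)$ when off and $R\kappa_0$ when on.
Merge the sites with $r_*\le0$ into one terminal and those with $r_*\ge w^2$ into the other.
Discard loops and components that meet neither terminal.

\textit{Negative inputs---}For $y\in X_-$, take the trial potential $(r_y-2w)/(w^2-4w)$, clipped to $[0,1]$.
For large $w$ it equals $0$ and $1$ on the two terminals.
Its drop across a link of type $j$ is at most $|b_j^y|/(w^2-4w)$, which vanishes for every link that is on.
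Dirichlet's principle~\cite{lyons2016} gives
\begin{align}
 G_f(y)\le\mathcal Nw^2\kappa_0\frac{L+o(1)}{w^4}=\frac{L+o(1)}{\sqrt R}\,.
\end{align}

\textit{Positive inputs---}For $x\in X_+$, choose a starting site uniformly among those with $-w<r_*\le0$ and $\max_y|r_y-r_*|\le w$.
There are $\mathcal Nw[1+o(1)]$ such sites.
For each $j$ with $a_j^x\ne0$, make the step $\operatorname{sgn}(a_j^x)\bm\zeta_j$ whenever a parameter $\tau$ reaches a positive multiple of $1/|a_j^x|$.
Break ties in a fixed order, and stop at $\tau=w^2+w+C\le2w^2$.
This path uses only links that are on.

The number of steps of type $j$ always differs from $\tau|a_j^x|$ by at most one.
Since $\bm a^x\cdot\bm b^y=1$, the displacement of each coordinate differs from $\tau$ by at most $\|\bm b^y\|_1+\tau\|\bm a^x\|_1/w^2\le C$.
The path therefore stays in the tube and joins the terminals.
Averaging over the starting site gives a unit flow.

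A given link of type $j$ can be crossed only for $\tau$ in an interval of length $w+2C$.
This interval contains at most $|a_j^x|(w+2C)+1$ steps of type $j$, and each crosses the link for at most one starting site.
The flow through the link is thus at most $[|a_j^x|+o(1)]/\mathcal N$.
Thomson's principle~\cite{lyons2016} gives
\begin{align}
 \frac1{G_f(x)}\le\frac{\mathcal Nw^2}{R\kappa_0}\,\frac{L+o(1)}{\mathcal N^2}=\frac{L+o(1)}{\sqrt R}\,.
\end{align}
A sufficiently large $w$ yields \cref{eq:network}.

\section{Devices that attain the bounds}
\label{em:devices}

\textit{Driven chain---}Choose $\gamma<\bar\gamma<1$, and set $T=\bar\gamma$ and $u=(1-\bar\gamma)/2$.
On the states $k=0,\dots,N$, let $\eta_k(t)$ interpolate linearly in $k$ between
\begin{align}
 \eta_0=\frac{1-u}{1-u-t}\qquad\text{and}\qquad\eta_N=\frac u{u+t}\,.
\end{align}
Define the equilibrium distribution $\bm\pi(t)$ by normalizing the weights $1-u-t$ at $k=0$, $u+t$ at $k=N$, and $\delta/\eta_k$ in between, with $\delta>0$.
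Give the link between $k-1$ and $k$ the conductance $G\kappa_k(t)$, where
\begin{align}
 \kappa_k\equiv(\Delta_k+N^{-4})^{-1/2},\quad\Delta_k\equiv(\eta_{k-1}-\eta_k)\ln\frac{\eta_{k-1}}{\eta_k}\,.
\end{align}
The rate of a jump is the conductance divided by $\pi$ of the state it leaves.
We start from $\bm\pi(0)$ and output $+1$ only in state $N$.

Let $h_k\equiv p_k/\pi_k$, $\mathcal J_k\equiv\sum_{l\ge k}\dot\pi_l$, and $D(t)\equiv\sum_kp_k\ln h_k$.
The entropy produced up to time $t$ obeys
\begin{subequations}
\begin{align}
 \dot\Sigma&=G\sum_{k=1}^N\kappa_k(h_{k-1}-h_k)\ln\frac{h_{k-1}}{h_k}\,,
 \label{em:eq:rate}\\
 \Sigma(t)&=D(0)-D(t)-\int_0^t\sum_kh_k\dot\pi_k\,\dd t'\,.
 \label{em:eq:balance}
\end{align}
\end{subequations}

As $G\to0$, the distribution stays at $\bm\pi(0)$.
Hence $\Sigma/G$ tends to a constant $A_{\rm off}$, obtained by inserting $h_k=\pi_k(0)/\pi_k(t)$ into \cref{em:eq:rate} and integrating.

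For large $G$, note that $D(0)=0$ and $-\sum_kh_k\dot\pi_k=\sum_{k\ge1}\mathcal J_k(h_{k-1}-h_k)$.
Let $h_{\max}$ be the maximum of $h_k(t)$ over states and times.
The Cauchy--Schwarz inequality and $(a-b)^2\le\max\{a,b\}(a-b)\ln(a/b)$ give
\begin{align}
 \Sigma(t)+D(t)&\le\sqrt{A_{\rm on}h_{\max}\Sigma(t)/G}\,,\nonumber\\
 A_{\rm on}&\equiv\int_0^T\sum_{k=1}^N\frac{\mathcal J_k^2}{\kappa_k}\,\dd t\,.
\end{align}
Both $\Sigma(t)$ and $D(t)$ are therefore at most $A_{\rm on}h_{\max}/G$.
Since $h_{\max}\le1/\min_{k,t}\pi_k$, we have $D(t)\to0$ uniformly as $G\to\infty$.
It follows that $\bm p(T)\to\bm\pi(T)$, $h_{\max}\to1$, and $\limsup G\Sigma\le A_{\rm on}$.

As $\delta\to0$, we have $\mathcal J_k\to1$ and $\pi_k(0)/\pi_k(t)\to\eta_k$ uniformly, and the two limiting mean outputs approach $\mp\bar\gamma$.
The limits of $A_{\rm off}$ and $A_{\rm on}$ are both at most $\int_0^T\sum_k\sqrt{\Delta_k}\,\dd t+1/N$.
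As $N\to\infty$, this tends to
\begin{align}
 \int_0^T2\big(\sqrt{\eta_0}-\sqrt{\eta_N}\big)\dd t
 =4\big(\sqrt{1-u}-\sqrt u\big)^2=4H_{\bar\gamma}\,.
\end{align}
Given $\varepsilon$, we fix $\bar\gamma$ close to $\gamma$, then $N$ large, and then $\delta$ small.
We obtain a constant $G_0(\gamma,\varepsilon)$ such that
\begin{align}
 G\ge G_0&:\quad q>\gamma\,,\quad\Sigma<(4H_\gamma+\varepsilon)/G\,,\nonumber\\
 G\le1/G_0&:\quad q<-\gamma\,,\quad\Sigma<(4H_\gamma+\varepsilon)G\,.
 \label{em:eq:reader}
\end{align}

\textit{Insertion of the network---}Replace link $k$ by a copy of the network~\eqref{eq:network}, with all conductances multiplied by $\kappa_k(t)$.
Give each internal node the constant weight $\pi_n=\epsilon$, and take $\bm p(0)\propto\bm\pi(0)$.
The resulting rates have the form~\eqref{eq:rates}.
By the maximum principle, $h_n\le\exp(\int_0^T\max_k|\dot\pi_k/\pi_k|\,\dd t)$, independently of $\epsilon$.

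Let $\varphi_k$ equal one at the chain state $k$, vanish at the other chain states, and be harmonic at internal nodes.
It does not depend on time.
By harmonicity, the time derivative of $\sum_n\varphi_k(n)p_n$ involves only the values of $h$ at chain states.
It equals the right side of the chain's master equation for $p_k$, with $G=G_f(x)$.
Since $\sum_n\varphi_k(n)p_n=p_k+O(\epsilon)$, Gr\"onwall's inequality shows that the $p_k$ converge uniformly to the chain solution as $\epsilon\to0$.

The entropy production converges too, because \cref{em:eq:balance} remains valid and internal nodes contribute $O(\epsilon)$ to it.
Thus the strict inequalities~\eqref{em:eq:reader} hold at all inputs for small $\epsilon$.
Letting $\mathcal G$ increase to $\sqrt R/L$ proves the upper bound in \cref{eq:uniform}.

\textit{Time-independent device---}Connect two states $0$ and $1$ by the networks for $f$ and $-f$, with $\mathcal G>1$.
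Denote their effective conductances by $G_\pm(x)$, and let $N_s$ be the total number of states.
A link $e$ of conductance $\kappa_e$ receives the rates $W_{\pm e}=N_s\kappa_e\me^{\pm S_e/2}$.
On links directed into state $1$, we set $S_e=+\epsilon$ in the first network and $S_e=-\epsilon$ in the second.
All other links have $S_e=0$.
The preparation is uniform.

The stationary state has $N_sp_n=1+\epsilon\psi_n+O(\epsilon^2)$.
To first order, the potentials $\psi_n$ obey Kirchhoff's laws, with the two networks seeing state $1$ at the potentials $\psi_1\mp1$.
Current conservation gives
\begin{align}
 \psi_1-\psi_0=\frac{G_+-G_-}{G_++G_-}\,,\quad
 \dot\Sigma=\frac{4\epsilon^2G_+G_-}{G_++G_-}+O(\epsilon^3)\,.
\end{align}
We measure
\begin{align}
 \mathcal Q=\frac{\bar\gamma}{\epsilon T}\int_0^TN_s\big(\bm1_{\{n_t=1\}}-\bm1_{\{n_t=0\}}\big)\dd t\,.
\end{align}
At $\epsilon=0$, the variance of the integral grows at the rate $2\langle o,(-W)^{-1}o\rangle$, where $o$ is the integrand and the inner product uses the uniform distribution~\cite{kipnis1986}.
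This is twice the effective resistance between the terminals, $2/(G_++G_-)$.

Now send $\epsilon\to0$ at fixed $\tau\equiv\epsilon^2T$.
The process is finite and irreducible.
It therefore relaxes exponentially, uniformly in small $\epsilon$, and its variance rate is continuous in $\epsilon$.
The preparation differs from the stationary state by $O(\epsilon)$, so transients vanish in the limit.
Using \cref{eq:network}, we find at every input
\begin{align}
 \lim f(x)q_x&\ge\bar\gamma\,\frac{\mathcal G^2-1}{\mathcal G^2+1}\,,\nonumber\\
 \lim\Var_x\mathcal Q&\le\frac{2\bar\gamma^2}{\tau\mathcal G}\,,\qquad
 \lim\Sigma_x\le\frac{4\tau}{\mathcal G}\,.
\end{align}
Choose $\bar\gamma$ slightly above $\gamma(\mathcal G^2+1)/(\mathcal G^2-1)$ and $\tau$ slightly above $2\bar\gamma^2/(V\mathcal G)$.
The margin and variance conditions then hold for small $\epsilon$.
Letting $\mathcal G$ increase to $\sqrt R/L$ proves \cref{eq:upper-int}.

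\end{document}
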